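\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs A}\newcommand{\D}{\bs D}\newcommand{\E}{\bs E}
\newcommand{\F}{\bs F}\newcommand{\G}{\bs G}\newcommand{\I}{\bs I}
\newcommand{\J}{\bs J}\newcommand{\K}{\bs K}\newcommand{\M}{\bs M}
\newcommand{\Q}{\bs Q}\newcommand{\U}{\bs U}\newcommand{\V}{\bs V}
\newcommand{\W}{\bs W}\newcommand{\X}{\bs X}\newcommand{\Y}{\bs Y}
\newcommand{\Z}{\bs Z}\newcommand{\Mh}{\hat{\bs M}}
\newcommand{\h}{\bs h}\newcommand{\w}{\bs w}\newcommand{\x}{\bs x}
\newcommand{\f}{\bs f}\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}\newcommand{\cT}{\mathcal T}
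\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Nuclear Norm Minimization on Deterministic Sampling Patterns\\ Can Miss Almost Every Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lee} state that nuclear norm minimization recovers every incoherent symmetric matrix once a parameter $\alpha$, built from the connectivity and the node degrees of the observation graph, is below $1/3$. The statement is false, since a few rows can be unidentifiable. We determine how much of it survives on the other rows. In rank one, every minimizer is exact on a submatrix carrying at least a $1-4\alpha^2$ fraction of the squared Frobenius norm. In every rank $r\ge2$, we construct sparse regular graphs with arbitrarily small $\alpha$, and perfectly incoherent positive semidefinite matrices, for which the unique minimizer is wrong in almost every entry. For $r=2$, the matrix is the only rank-two completion of its observed entries. We also find the size of this error. After a small fraction of the rows and columns is deleted, the worst-case Frobenius error, relative to the nuclear norm, has order exactly $\alpha^{5/2}$. The constants do not depend on the dimensions, rank, incoherence or condition number.
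\end{abstract}

\section{Introduction}

Nuclear norm minimization recovers an incoherent low-rank matrix from a small random set of its entries \citep{cr}. When the set of entries is fixed, one would like to replace randomness by a checkable property of the observation graph, whose edges are the observed positions. \citet{bj} and \citet{bv} use a spectral gap together with a strong form of incoherence. \citet{lee} introduce graph properties that make sense for irregular graphs. Their main claim is that, for symmetric matrices, standard incoherence is then enough, and they ask whether the same holds for rectangular matrices.

This claim meets a simple obstruction. An incoherent matrix can vanish on all the neighbors of one node, and the row of that node is then lost. In a well-connected graph, however, only a few rows can be this badly observed. This suggests a natural repair: under the same hypotheses, the minimizer should be exact outside a few rows and columns.

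In this paper, we show that such a repair is possible only in rank one. For every rank $r\ge2$, we construct an example in which a vanishing fraction of badly observed rows pulls the minimizer away from the truth in almost every entry. The graph is regular and sparse, and it satisfies the condition of \citet{lee} with any prescribed margin. The matrix is positive semidefinite, and both its incoherence and its condition number equal one. The observations determine almost all of its entries, and all of them when $r=2$, so the failure is due to the convex relaxation. We compute the minimizer in closed form.

We then prove that the error in this example is as large as it can be. Let $\alpha$ be the parameter that \citet{lee} require to be less than $1/3$. For any symmetric or rectangular matrix and small $\alpha$, the error outside a few rows and columns is $O(\alpha^{5/2})$, and the example attains this order.

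\paragraph{Notation}
We write matrices and vectors in bold. The $i$-th row of $\A$, as a column vector, is $\A_i$. The submatrix with rows in $R$ is $\A_R$, and the one with rows in $R$ and columns in $C$ is $\A_{R,C}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\circ$ and $\otimes$ denote the Hadamard and Kronecker products, $\I$ is an identity matrix, $\J$ is an all-ones matrix, and $[n]=\{1,\dots,n\}$.

\section{Problem Definition and Previous Results}

\subsection{Problem Definition}

Let $\M\in\R^{n_1\times n_2}$ have rank $r$ and compact singular value decomposition $\U\bs\Sigma\V^\top$. Our only assumption on $\M$ is standard incoherence:
\begin{itemize}
\item[\textbf{A1}] $\|\U_i\|^2\le\mu_0r/n_1$ and $\|\V_j\|^2\le\mu_0r/n_2$ for all $i$ and $j$.
\end{itemize}
The smallest possible value of $\mu_0$ is $1$. Given the entries of $\M$ on a fixed nonempty set $\Omega$, the method under study solves
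\begin{equation}\label{eq:nnm}
\min_{\X\in\R^{n_1\times n_2}}\|\X\|_*\quad\text{subject to}\quad X_{i,j}=M_{i,j}\ \text{ for all }(i,j)\in\Omega .
\end{equation}
We ask how well a minimizer $\Mh$ agrees with $\M$ on most entries.

\subsection{Previous Results on Nuclear Norm Minimization Method}

\subsubsection{When Sampling is Random}

For a fixed $n\times n$ matrix satisfying \textbf{A1}, $O(\mu_0nr\log n)$ uniform samples make \eqref{eq:nnm} exact with high probability \citep{hariria,yan}. Recovery outside a few rows and columns needs no incoherence. \citet{kelner} complete $99\%$ of the rows and columns of any rank-$r$ matrix from about $n^{1+o(1)}r$ random entries, by a different algorithm.

\subsubsection{When Sampling is Deterministic}

Consider a $d$-regular graph with second singular value $\lambda$, and let $\mu_0r$ be bounded. Max-norm minimization then has relative Frobenius error $O(\sqrt{\lambda/d})$ \citep{hss}, and a spectral estimator has relative error $O(\lambda/d)$ \citep[Theorem 4.1]{bj}. The exact recovery theorem of \citet{bv} needs a further assumption on the rows of $\U$ and $\V$. The following statement would remove that assumption. The graph properties $\xi_\cG$ and $\psi_\cG$ are recalled in Section~\ref{sec:graph}.

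\begin{claim}[Theorem 5 in \citet{lee}]\label{claim}
Let $\M$ be a symmetric $n\times n$ matrix of rank $r$ satisfying \textup{\textbf{A1}}, and let $\Omega$ be symmetric. If $|\Omega|>3\mu_0nr(2\xi_\cG+\psi_\cG)$, then $\M$ is the unique minimizer of \eqref{eq:nnm}.
\end{claim}

Their Theorem 6 is a version for noisy observations, with $r^{1.5}$ in place of $r$ and an unspecified constant. These results leave the following issues.
\begin{itemize}[leftmargin=2em]
\item The proof of Claim~\ref{claim} splits a symmetric matrix $\Z$ into $\U\U^\top\Z\U\U^\top$ and $(\I-\U\U^\top)\Z(\I-\U\U^\top)$. The two mixed blocks are omitted.
\item Without symmetry, a fixed pattern needs order $n^2$ entries to identify all incoherent matrices of rank $r\ge2$; see \citet[Claim 5.2]{bj} and \citet[Corollary 3]{haririb}. These lower bounds concern recovery of the entire matrix. They do not say whether \eqref{eq:nnm} is exact on most of it.
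\item The approximation bounds above average over all rows. They do not separate a large error on a few rows from a small error everywhere.
\end{itemize}

\section{Limits of Matrix Completion under General Deterministic Sampling Schemes}

\subsection{Observation Graph Properties}\label{sec:graph}

Let $\cG$ be the bipartite graph with edge set $\Omega$, let $\bar\cG$ be its bipartite complement, and let $\A$ be the biadjacency matrix of $\cG$. Put $p=|\Omega|/(n_1n_2)$. \citet{lee} use the quantities
\[
\xi_{1,\cG}=\frac{\|(\A-p\J)\bs1\|}{\sqrt{n_2}},\qquad
\xi_{2,\cG}=\frac{\|(\A-p\J)^\top\bs1\|}{\sqrt{n_1}},\qquad
\psi_\cG=\max\{\Delta_\cG-\varphi_\cG,\ \Delta_{\bar\cG}-\varphi_{\bar\cG}\}.
\]
Here $\Delta$ is the mean of the largest row degree and the largest column degree, and $\varphi$ is the second smallest Laplacian eigenvalue. For symmetric $\Omega$, the first two quantities have a common value $\xi_\cG$. We state all results in terms of
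\[
\alpha=\frac{\mu_0r\sqrt{n_1n_2}}{|\Omega|}\,(\xi_{1,\cG}+\xi_{2,\cG}+\psi_\cG).
\]
The hypothesis of Claim~\ref{claim} is $\alpha<1/3$. The hypothesis of its noisy version is that $\alpha\sqrt r$ is below a constant.

If $\Omega$ is symmetric with $d$ entries in each row, then
\begin{equation}\label{eq:regular}
\xi_\cG=0,\qquad\psi_\cG=\|\A-\tfrac dn\J\|,\qquad\alpha=\mu_0r\,\psi_\cG/d .
\end{equation}
The values are the same if $\Omega$ is viewed as an undirected graph on $[n]$, possibly with loops. We take this view in the examples.

\subsection{Lower Bounds for Symmetric Matrices}

We first record a symmetric version of the known obstruction. The proofs for this subsection are in Appendix~\ref{app:sym}.

\begin{proposition}\label{prop}
Let $\Omega$ be symmetric with $d$ entries in each row, where $2\le d\le n/2$ and loops are allowed. There are positive semidefinite rank-one matrices $\M^+$ and $\M^-$ that satisfy \textup{\textbf{A1}} with $\mu_0=2$ and agree on $\Omega$. The entries where they differ carry at least a $1/(4d)$ fraction of the squared Frobenius norm of each.
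\end{proposition}

For fixed even $d\ge4$ and large $n$, there are $d$-regular graphs with $\psi_\cG\le2\sqrt d$ \citep{friedman}. These give $\alpha\le4/\sqrt d$, so Claim~\ref{claim} is false. So is its noisy version, because noisy observations of $\M^+$ and $\M^-$ have the same law however small the noise is.

The matrices $\M^+$ and $\M^-$ differ in only a few rows and columns. Our main theorem shows that the failure of \eqref{eq:nnm} need not be confined in this way.

\begin{theorem}[Failure in almost every entry]\label{thm:main}
Let $r\ge2$, and let $k\ge10$ with $k\equiv2\pmod4$. There is a degree $d=d(r,k)$ such that, for infinitely many $n$, there are a simple $d$-regular graph on $[n]$ and a positive semidefinite matrix $\M$ of rank $r$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item The nonzero eigenvalues of $\M$ are equal, $\mu_0=1$, and $\psi_\cG\le4d/k$. Hence $\alpha\le4r/k$.
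\item There is a set $\cO$ of at least $(1-k^{-2})n$ indices such that every completion of rank at most $r$ equals $\M$ on $\cO\times\cO$. If $r=2$, then $\M$ is the only such completion.
\item Problem \eqref{eq:nnm} has a unique minimizer $\Mh$, which is positive semidefinite. For every $\eta>0$, all but at most $(\eta+3/\sqrt k)n^2$ entries satisfy
\[
|\hat M_{i,j}-M_{i,j}|\ \ge\ \frac\eta7\,k^{-5/2}\,|M_{i,j}|\ >\ 0 .
\]
In particular, $\Mh$ and $\M$ agree in at most $3n^2/\sqrt k$ entries.
\end{enumerate}
\end{theorem}

Since $k$ is arbitrary, no condition $\alpha\le c(\mu_0,r)$ with $c(\mu_0,r)>0$ guarantees that even $1\%$ of the entries are exact. Adding the constraint $\X\succeq0$ does not change the minimizer. Nor does weighting the nuclear norm by node degrees or leverage scores, since these are all equal.

In the construction, $\M$ is a Gram matrix of unit vectors. Each node outside $\cO$ sees only two nearly parallel vectors, and its own vector is nearly orthogonal to both. The program saves nuclear norm by shortening this vector, and it restores the observed inner products by giving the neighbors extra coordinates. Every node $i\in\cO$ is such a neighbor. Its extra coordinates are described by a label $\h_i\in\{\pm1\}^k$, and the minimizer is
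\begin{equation}\label{eq:closed}
\hat M_{i,j}=\bigl(1+t(\ip{\h_i}{\h_j}-2)\bigr)M_{i,j}\quad(i,j\in\cO),\qquad \frac1{7k^3}\le t\le\frac1{2k^3}.
\end{equation}
The labels have inner product $2$ on every edge inside $\cO$, while a typical pair has inner product of order $\sqrt k$. This gives the exponent $5/2$.

The failure is stable under perturbation. If $\M'\to\M$, then minimizers for $\M'$ have nuclear norm at most $\|\Mh+\M'-\M\|_*$, so they converge to $\Mh$ by uniqueness. Thus the last assertion of (c) holds for every matrix near $\M$ and each of its minimizers.

Observing the diagonal does not prevent the failure either. Take the symmetric matrix $\bigl(\begin{smallmatrix}0&\M\\ \M&0\end{smallmatrix}\bigr)$ and the pattern $\bigl(\begin{smallmatrix}\A+\I&\A\\ \A&\A+\I\end{smallmatrix}\bigr)$, which has degree $2d+1$ and $\psi\le8d/k+1$. By Lemma~\ref{lem:block}, applied after swapping the two block columns, both off-diagonal blocks of every minimizer equal $\Mh$.

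The next theorem makes the size of the error uniform in the rank and the incoherence.

\begin{theorem}[Lower bound outside a few rows and columns]\label{thm:lower}
Let $r\ge2$ and $\mu_0\ge2$, and let $k\ge\max\{576,(\mu_0r)^2\}$ with $k\equiv2\pmod4$. For infinitely many $n$, there are a positive semidefinite $n\times n$ matrix $\M$ of rank $r$ satisfying \textup{\textbf{A1}}, and a regular graph with $\alpha\le15/k$, such that the following holds. For every minimizer $\Mh$ of \eqref{eq:nnm}, and all sets $R,C$ that each omit at most $n/(4\mu_0r)$ indices,
\[
\|(\Mh-\M)_{R,C}\|_F\ \ge\ \tfrac1{896}\,k^{-5/2}\|\M\|_*\ \ge\ 10^{-6}\alpha^{5/2}\|\M\|_* .
\]
\end{theorem}

\subsection{Matching Guarantees for Rectangular Matrices}

We now show that neither the exponent $5/2$ nor the restriction $r\ge2$ can be improved. The guarantees need no symmetry, and they apply to irregular graphs. Their proofs are in Appendix~\ref{app:rect}.

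\begin{theorem}[Upper bound outside a few rows and columns]\label{thm:upper}
Let $\M\in\R^{n_1\times n_2}$ have rank $r$ and satisfy \textup{\textbf{A1}}. Let $0<\varepsilon\le1/4$, and suppose that $32r\alpha^2\le\varepsilon$. For every minimizer $\Mh$ of \eqref{eq:nnm}, there are sets $R$ and $C$, omitting at most $\varepsilon n_1/(\mu_0r)$ rows and $\varepsilon n_2/(\mu_0r)$ columns, such that
\[
\|(\Mh-\M)_{R,C}\|_F\ \le\ 34\,\varepsilon^{-1/2}\alpha^{5/2}\|\M\|_* .
\]
\end{theorem}

For $\varepsilon=1/4$, the hypothesis has the same form as that of Theorem 6 in \citet{lee}, and the bound matches Theorem~\ref{thm:lower} up to an absolute constant. On a regular graph with $\mu_0r$ bounded, the relative error on $R\times C$ is $O((\lambda/d)^{5/2})$. The sets $R$ and $C$ depend on $\M$ and $\Mh$, and we do not claim that they can be computed from the data.

\begin{theorem}[Exactness on a large submatrix in rank one]\label{thm:one}
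Let $\M\in\R^{n_1\times n_2}$ have rank one and satisfy \textup{\textbf{A1}}, and suppose that $\alpha<1/2$. There are sets $R$ and $C$ with
\[
\|\M_{R,C}\|_F^2\ge(1-4\alpha^2)\|\M\|_F^2
\]
such that every minimizer of \eqref{eq:nnm} equals $\M$ on $R\times C$.
\end{theorem}

The loss of order $\alpha^2$ is necessary. Apply Proposition~\ref{prop} to a graph with $\psi_\cG\le2\sqrt d$. For one of $\M^\pm$, any estimate is wrong on entries that carry at least a $1/(8d)\ge\alpha^2/128$ fraction of the squared Frobenius norm.

\section{Concluding Remarks}

We have determined what the graph condition of \citet{lee} gives for nuclear norm minimization on the bulk of a matrix under standard incoherence. In rank one, it gives exact recovery. In every higher rank, it gives an error of order $\alpha^{5/2}$, and this error can be present in almost every entry. The lower bounds use symmetric matrices and the upper bounds hold for rectangular ones, so symmetry brings no advantage here.

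The degree in our construction does not depend on $n$, but it is exponential in $k$. We do not know whether the exponent $5/2$ is also attained by graphs with $\psi_\cG=O(\sqrt d)$.

\appendix

\section{Related Works on the Proof Techniques}

Dual certificates for \eqref{eq:nnm} go back to \citet{cr}. We use one to certify a wrong solution. \citet{karloff} and \citet{as} built hard instances for the MAX CUT relaxation from graphs on the cube whose coordinates span an extreme eigenspace, and our label graph uses the same idea. Lemma~\ref{lem:mix} combines Lemma 5 of \citet{lee}, which is not affected by the error noted above, with an argument found in \citet{bj}.

Measuring the error outside a few rows and columns follows \citet{kelner}. The use of a spectral gap to show that few rows are badly conditioned is close to the analysis of \citet{llr}. Repeated deletion down to a core is standard; see \citet{ak}. The decomposition in the proof of Theorem~\ref{thm:one} is that of \citet{fujishige}, and it also describes the limit of matrix scaling \citep{aas}.

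We use one external theorem, due to \citet{friedman}. For each even $D\ge4$ and all large $L$, there is a simple $D$-regular graph on $L$ nodes whose adjacency matrix has norm at most $2\sqrt D$ on the orthogonal complement of $\bs1$.

\section{Proof of Theorems for Symmetric Matrices}\label{app:sym}

\subsection{Proof of Proposition~\ref{prop}}

Choose greedily a set $S$ of $\lfloor n/(2d)\rfloor\ge n/(4d)$ nodes, no two of which are adjacent. Let $T$ be the set of nodes outside $S$ with no neighbor in $S$. Then $|S|+|T|\ge n-d|S|\ge n/2$, and so $|T|\ge n/4\ge|S|$. Put $\M^\pm=(\bs1_T\pm\bs1_S)(\bs1_T\pm\bs1_S)^\top$. Both matrices satisfy \textbf{A1} with $\mu_0=2$. They differ exactly on $(S\times T)\cup(T\times S)$, which misses $\Omega$. This set carries the fraction $2|S||T|/(|S|+|T|)^2\ge|S|/n$ of the squared Frobenius norm. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\tau=2/k$, $m=8k$ and $\beta=\pi/m$, so that $1/(4k)\le\sin\beta\le0.4/k$.

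\paragraph{1) Labels, types and blocks:}
The set of \emph{labels} is $\cH=\{\h\in\{\pm1\}^k:\prod_lh_l=1\}$. It is closed under $\h\mapsto-\h$. Two labels are adjacent if their inner product is $2$. This graph is regular of degree $d_\cH=\binom k{k/2-1}$. Let $\bar\A_\cH$ be its adjacency matrix divided by $d_\cH$. By Lemma~\ref{lem:cube}, the characters $\chi_J(\h)=\prod_{l\in J}h_l$ with $|J|\le k/2$ span $\R^\cH$ and are eigenvectors of $\bar\A_\cH$. Their eigenvalues $\lambda_{|J|}$ satisfy
\begin{equation}\label{eq:cube}
\lambda_0=1,\qquad\lambda_1=\tau,\qquad|\lambda_j|<\tau\quad(2\le j\le k/2).
\end{equation}

Let $\mathcal S$ be the group of $r\times r$ signed permutation matrices. Let $\mathcal P\subseteq\R^r$ be the span of two generic vectors. It has two properties:
\begin{itemize}[leftmargin=3em]
\item[(P1)] no plane $g\mathcal P$ with $g\in\mathcal S$ is orthogonal to $\mathcal P$;
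\item[(P2)] $\mathcal P$ contains a vector whose coordinates are nonzero and have distinct absolute values.
\end{itemize}
Let $\bs v_j$, $j\in\mathbb Z_m$, be equally spaced unit vectors of $\mathcal P$ in cyclic order. The set of \emph{types} is $\cT=\mathcal S\times\mathbb Z_m$. For $a=(g,j)$, put $\w_a=g\bs v_j$ and $a^\pm=(g,j\pm1)$. Then
\begin{equation}\label{eq:circle}
\ip{\w_a}{\w_{a^+}}=\cos2\beta,\qquad\w_{a^+}+\w_{a^-}=2\cos(2\beta)\,\w_a .
\end{equation}
Let $\W$ be the matrix with rows $\w_a$, and let $\bs\Pi$ be the orthogonal projection onto its column space. The matrix $\W^\top\W$ commutes with $\mathcal S$, so it is a multiple of $\I$. Thus $\W$ has rank $r$.

Put $s=d_\cH|\cT|$, $q=k^2s$ and $d_\Gamma=2(k^2-1)$. Let $L$ be a large multiple of $q$, and split $[L]$ into \emph{blocks} of size $q$. Take a $d_\Gamma$-regular graph $\Gamma$ on $[L]$ from Friedman's theorem, and let $\bar\A_\Gamma$ be its adjacency matrix divided by $d_\Gamma$. On the orthogonal complement of $\bs1$, this matrix has norm at most $2/\sqrt{d_\Gamma}\le\tau$.

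\paragraph{2) The graph:}
The \emph{ordinary} nodes form the set $\cO=\cH\times\cT\times[L]$. The \emph{exceptional} nodes form the set $\cB$ of tuples $(\h,a,I,c)$, where $\h\in\cH$, $a\in\cT$, $I$ is a block and $c\in[s]$. Thus $|\cB|=|\cO|/k^2$. There are two kinds of edges.
\begin{itemize}[leftmargin=2em]
\item The nodes $(\h,a,\ell)$ and $(\h',a',\ell')$ are adjacent if $\ip\h{\h'}=2$ and $\ell\ell'$ is an edge of $\Gamma$.
\item The node $(\h,a,I,c)$ is adjacent to $(\h,a^+,\ell)$ and to $(-\h,a,\ell)$ for all $\ell\in I$.
\end{itemize}
An exceptional node has $2q$ neighbors. An ordinary node has $sd_\Gamma$ ordinary neighbors and $2s$ exceptional ones, again $2q$ in total. So the graph is regular of degree $d=2q$, which does not depend on $L$.

The block $\A_{\cO,\cO}$ is a multiple of $\bar\A_\cH\otimes\J\otimes\bar\A_\Gamma$. It has norm at most $\tau d$ on the orthogonal complement of $\bs1$. The row and column sums of $\A_{\cO,\cB}$ give $\|\A_{\cO,\cB}\|\le\sqrt{2s\cdot2q}=d/k$. If $\f\perp\bs1$ is a unit vector, then $(\bs1^\top\f_\cO)^2=(\bs1^\top\f_\cB)^2\le|\cB|$. Hence
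\[
|\f^\top\A\f|\le d\,\frac{|\cB|}{|\cO|}+\tau d+\frac dk\le\frac{4d}k .
\]
By \eqref{eq:regular}, $\psi_\cG\le4d/k$.

\paragraph{3) The matrix $\M$:}
Let $\M$ be the Gram matrix of the unit vectors
\[
\bs u_{(\h,a,\ell)}=\w_a,\qquad\bs u_{(\h,a,I,c)}=\frac{\w_{a^+}-\w_a}{2\sin\beta}.
\]
The matrix $\sum_i\bs u_i\bs u_i^\top$ commutes with $\mathcal S$, so it equals $(n/r)\I$. Thus $\M$ has $r$ nonzero eigenvalues, all equal to $n/r$, and $\mu_0=1$. This proves (a). The observed entries in row $(\h,a,I,c)$ are $\sin\beta$ at $(\h,a^+,\ell)$ and $-\sin\beta$ at $(-\h,a,\ell)$.

To prove (b), let $\F\G^\top$ be a completion with $\F,\G\in\R^{n\times r}$. For $\sigma=(\h,\ell)$, let $\F_\sigma$ and $\G_\sigma$ consist of the rows $(\h,a,\ell)$, $a\in\cT$. The graph on $\cH\times[L]$ defined by $\bar\A_\cH\otimes\bar\A_\Gamma$ is connected and not bipartite, because $\tau<1$. For adjacent $\sigma$ and $\sigma'$ we have $\F_\sigma\G_{\sigma'}^\top=\W\W^\top$, so both factors have full column rank. It follows that $\F_\sigma=\F_{\sigma''}$ whenever $\sigma$ and $\sigma''$ have a common neighbor. Any two nodes of this graph are joined by a walk of even length, so all $\F_\sigma$ are equal. Likewise, all $\G_\sigma$ are equal. Hence $\F\G^\top=\M$ on $\cO\times\cO$.

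After a change of basis, $\F_\sigma=\G_\sigma=\W$. If $r=2$, each exceptional row of $\F$ or $\G$ is then determined by its inner products with the basis $\w_a,\w_{a^+}$. This proves (b).

\paragraph{4) The matrix $\Mh$:}
Define
\[
\rho=\frac{1-\tau}{1-(1+\tau)\sin^2\beta},\qquad
y=1-\rho\sin^2\beta,\qquad
\theta=\frac{k\sqrt\rho}2,\qquad
t=\frac{\sin\beta\,\bigl(\frac1{2\theta}-\sin\beta\bigr)}{k\cos^2\beta-2\sin^2\beta}.
\]
Since $(1+\tau)\sin^2\beta<\tau$, we have $0.8\le\rho<1$ and $y>0$. The definitions give
\begin{equation}\label{eq:two}
1-\rho\sin^2\beta=y,\qquad1-\rho\cos^2\beta=\tau y .
\end{equation}
The numerator of $t$ lies in $[0.15/k^2,\,0.45/k^2]$ and its denominator lies in $[0.99k,\,k]$. This gives the bounds on $t$ in \eqref{eq:closed}.

Put $\x_{\h,a}=(\sqrt{1-2t},\sqrt t\,\h)\otimes\w_a\in\R^{(k+1)r}$. Let $\bs\Phi$ be the matrix with rows
\[
\bs\Phi_{(\h,a,\ell)}=\x_{\h,a},\qquad\bs\Phi_{(\h,a,I,c)}=\theta(\x_{\h,a^+}-\x_{-\h,a}),
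\]
and set $\Mh=\bs\Phi\bs\Phi^\top$. Then \eqref{eq:closed} holds, so $\Mh=\M$ on the edges inside $\cO$. The entry of $\Mh$ in row $(\h,a,I,c)$ and column $(\h,a^+,\ell)$ is
\[
\theta\bigl[(1-2t+tk)-(1-2t-tk)\cos2\beta\bigr]
=2\theta\bigl[\sin^2\beta+t(k\cos^2\beta-2\sin^2\beta)\bigr]=\sin\beta .
\]
The entry in column $(-\h,a,\ell)$ is its negative, because all $\x_{\h,a}$ have the same norm. Thus $\Mh$ is feasible.

\paragraph{5) The dual certificate:}
Define a symmetric matrix $\Y$ as follows. Put
\[
\Y_{\cO,\cO}=y\,\bar\A_\cH\otimes\bs\Pi\otimes\bar\A_\Gamma,\qquad\Y_{\cB,\cB}=0 .
\]
Row $(\h,a,I,c)$ of $\Y_{\cB,\cO}$ has the entry $\theta/q$ at $(\h,a^+,\ell)$ and $-\theta/q$ at $(-\h,a,\ell)$ for each $\ell\in I$, and zeros elsewhere. Then $\Y$ is supported on $\Omega$. We claim that
\begin{equation}\label{eq:cert}
-\I\prec\Y\preceq\I,\qquad\ker(\I-\Y)=\operatorname{range}\bs\Phi .
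\end{equation}

For $\f\in\R^\cO$, put $(\D\f)(\h,a,\ell)=f(\h,a^+,\ell)-f(-\h,a,\ell)$. Each coordinate of $\Y_{\cB,\cO}\f$ is $\theta$ times the average of $\D\f$ over a block, and each average occurs $s$ times. By the Cauchy--Schwarz inequality,
\[
\|\Y_{\cB,\cO}\f\|^2\le\frac{s\theta^2}q\|\D\f\|^2=\frac\rho4\|\D\f\|^2,
\]
with equality if $\f$ does not depend on $\ell$. Put $\K_\pm=\I\mp\Y_{\cO,\cO}-\frac\rho4\D^\top\D$. For $\bs z=(\f,\f')\in\R^\cO\times\R^\cB$, completing the square gives
\begin{equation}\label{eq:square}
\bs z^\top(\I\mp\Y)\bs z\ \ge\ \|\f'\mp\Y_{\cB,\cO}\f\|^2+\f^\top\K_\pm\f ,
\end{equation}
again with equality if $\f$ does not depend on $\ell$.

We have $\D^\top\D=2\I-\bs N\otimes(\bs S+\bs S^\top)\otimes\I$, where $\bs N$ and $\bs S$ are the permutation matrices of $\h\mapsto-\h$ and $a\mapsto a^+$. By \eqref{eq:circle}, the symmetric matrix $\bs S+\bs S^\top$ acts as $2\cos2\beta$ on the range of $\bs\Pi$. So it also preserves $\ker\bs\Pi$.

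On the invariant subspace $\R^\cH\otimes\ker\bs\Pi\otimes\R^L$, the matrix $\Y_{\cO,\cO}$ vanishes. Since $\|\D\|\le2$, we have $\K_\pm\succeq(1-\rho)\I\succ0$ there.

The orthogonal complement is spanned by the vectors $\chi_J\otimes\bs v\otimes\bs e$, where $\bs v\in\operatorname{range}\bs\Pi$ and $\bar\A_\Gamma\bs e=\omega\bs e$. Here either $\bs e$ is constant and $\omega=1$, or $|\omega|\le\tau$. On such a vector, $\D^\top\D$ acts as $4\sin^2\beta$ if $|J|$ is even and as $4\cos^2\beta$ if $|J|$ is odd. By \eqref{eq:two}, the eigenvalue of $\K_\pm$ is
\[
y(1\mp\lambda_{|J|}\omega)\quad\text{for even }|J|,\qquad
y(\tau\mp\lambda_{|J|}\omega)\quad\text{for odd }|J| .
\]
By \eqref{eq:cube}, $\K_-\succ0$ and $\K_+\succeq0$. The eigenvalue of $\K_+$ vanishes exactly when $|J|\le1$ and $\bs e$ is constant. Hence $\ker\K_+=\operatorname{range}\bs\Phi_\cO$. The vectors in this space do not depend on $\ell$, and $\bs\Phi_\cB=\Y_{\cB,\cO}\bs\Phi_\cO$. So \eqref{eq:square} proves \eqref{eq:cert}.

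Every feasible $\X$ now satisfies
\begin{equation}\label{eq:opt}
\|\X\|_*\ge\ip\Y\X=\ip\Y\Mh=\tr\Mh=\|\Mh\|_* .
\end{equation}
Thus $\Mh$ is a minimizer.

\paragraph{6) Uniqueness of the minimizer:}
Suppose that equality holds in \eqref{eq:opt}. Then $\bs u^\top\Y\bs v=1$ for each pair of unit singular vectors of $\X$ with a positive singular value. By \eqref{eq:cert}, $\bs u=\bs v\in\operatorname{range}\bs\Phi$. Therefore $\Z=\X-\Mh$ equals $\bs\Phi\bs\Theta\bs\Phi^\top$ for a symmetric matrix $\bs\Theta$, and $\Z$ vanishes on $\Omega$.

The entry of $\Z$ in row $(\h,a,\ell)$ and column $(\h',a',\ell')$ has the form $\w_a^\top\bs B(\h,\h')\w_{a'}$, where
\[
\bs B(\h,\h')=\Q_{00}+\sum_lh_l\Q_{l0}+\sum_lh'_l\Q_{0l}+\sum_{l,l'}h_lh'_{l'}\Q_{ll'} .
\]
The coefficients are $r\times r$ matrices, and each $\Q_{ll}$ is symmetric. Since $\W$ has rank $r$, the edges inside $\cO$ give $\bs B(\h,\h\circ\bs z)=0$ for all $\h\in\cH$ and all $\bs z\in\{\pm1\}^k$ with $\sum_lz_l=2$. The functions $1$, $h_l$ and $h_lh_{l'}$ with $l<l'$ are distinct characters of $\cH$. Comparing their coefficients gives
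\[
\Q_{00}+\sum_lz_l\Q_{ll}=0,\qquad\Q_{l0}+z_l\Q_{0l}=0,\qquad z_{l'}\Q_{ll'}+z_l\Q_{l'l}=0\quad(l\ne l').
\]
The pair $(z_l,z_{l'})$ takes all four values, so the matrices in the last two equations vanish. Exchanging two opposite coordinates of $\bs z$ in the first equation shows that $\Q_{11},\dots,\Q_{kk}$ equal one symmetric matrix $\Q$. Hence $\bs B(\h,\h')=(\ip\h{\h'}-2)\Q$.

Row $(\h,a,I,c)$ of $\Z$ is $\theta$ times the difference of rows $(\h,a^+,\ell)$ and $(-\h,a,\ell)$. Its observed entries vanish, which gives
\[
(k-2)\,\w_a^\top\Q\w_a+(k+2)\,\w_a^\top\Q\w_{a^\pm}=0
\]
for every type $a$ and both signs. Adding the two equations and using \eqref{eq:circle} with $\cos2\beta>0$, we get $\w_a^\top\Q\w_a=0$.

The quadratic form of $\Q$ thus vanishes on at least three lines in each plane $g\mathcal P$, and hence on the whole plane. In particular, it vanishes on all signed permutations of the vector in (P2). Sign changes show that $\Q$ is diagonal, and transpositions show that its diagonal is constant. Hence $\Q=0$ and $\Z_{\cO,\cO}=0$. Since $\bs\Phi_\cO$ has full column rank, $\bs\Theta=0$ and $\X=\Mh$.

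\paragraph{7) Counting the wrong entries:}
At most $2n^2/k^2$ entries lie outside $\cO\times\cO$. Consider a uniformly random entry $(i,j)$ of $\cO\times\cO$.

The number $\ip{\h_i}{\h_j}-2$ is a multiple of $4$, and each value has probability at most $2^{1-k}\binom k{k/2}\le2/\sqrt k$. Hence
\[
\Pr\bigl[\,|\ip{\h_i}{\h_j}-2|<\eta\sqrt k\,\bigr]\le\Bigl(\frac{\eta\sqrt k}2+1\Bigr)\frac2{\sqrt k}=\eta+\frac2{\sqrt k}.
\]
Next, fix $g,g'\in\mathcal S$. By (P1), at most two of the $m$ vectors $g\bs v_l$ are orthogonal to $g'\mathcal P$. Each of the others is orthogonal to at most two of the vectors $g'\bs v_{l'}$. So $\Pr[M_{i,j}=0]\le4/m=1/(2k)$.

By \eqref{eq:closed}, all remaining entries satisfy the inequality in (c). Finally, $2/k^2+2/\sqrt k+1/(2k)\le3/\sqrt k$. Letting $\eta\to0$ gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the example of Theorem~\ref{thm:main} in rank two. Denote its size, degree, adjacency matrix, underlying matrix and minimizer by $n_0$, $d$, $\A_0$, $\M_0$ and $\Mh_0$. Put $b=\lfloor\mu_0r/2\rfloor$, so that $b\ge r$ and $2b\le\mu_0r\le3b$. Let $n=bn_0$.

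Let $\M$ be block diagonal, with $b$ blocks of size $n_0$. The first block is $\M_0$, the next $r-2$ blocks equal $\J/r$, and the others vanish. Then $\M$ has rank $r$ and $\|\M\|_*\le2n_0$. Also $\|\U_i\|^2\le2/n_0\le\mu_0r/n$, so \textbf{A1} holds.

For large $n_0$, let $\A_1$ be the adjacency matrix of a $d$-regular graph on $n_0$ nodes from Friedman's theorem. Put $\A=\I_b\otimes\A_0+(\J_b-\I_b)\otimes\A_1$. This graph is $bd$-regular. Since $d\ge2k^3\ge4k^2b^2$,
\[
\psi_\cG=\Bigl\|\A-\frac d{n_0}\J\Bigr\|\le\frac{4d}k+2b\sqrt d\le\frac{5d}k,\qquad
\alpha=\frac{\mu_0r\,\psi_\cG}{bd}\le\frac{15}k .
\]

By Lemma~\ref{lem:block}, the first diagonal block of every minimizer is $\Mh_0$. The sets $R$ and $C$ each omit at most $n_0/8$ indices, so they remove at most $n_0^2/4$ entries of this block. With $\eta=1/16$, at most $3n_0^2/16$ entries violate the inequality in Theorem~\ref{thm:main}(c). The entries of $\M_0$ are at most $1$ in absolute value, and $\|\M_0\|_F^2=n_0^2/2$. So the squares of the remaining entries of $\M_0$ sum to at least $n_0^2/16$, and
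\[
\|(\Mh-\M)_{R,C}\|_F\ge\frac{k^{-5/2}}{112}\cdot\frac{n_0}4\ge\frac{k^{-5/2}}{896}\|\M\|_* .
\]
The second inequality of the theorem follows from $896\cdot15^{5/2}<10^6$. \qed

\section{Proof of Theorems for Rectangular Matrices}\label{app:rect}

In this appendix and the next, put $\E=p^{-1}\A-\J$, $\kappa_1=\mu_0r/n_1$ and $\kappa_2=\mu_0r/n_2$. Lemma~\ref{lem:mix} gives $\|\E\|\sqrt{\kappa_1\kappa_2}\le\alpha$. We use that $\|\F\G^\top\|_*\le\|\F\|_F\|\G\|_F$, and that every $\X$ has a \emph{balanced} factorization $\F\G^\top$ with $\|\F\|_F^2=\|\G\|_F^2=\|\X\|_*$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Scale so that $\|\M\|_*=1$. The hypothesis implies $\alpha\le0.1$. Put $\Z=\Mh-\M$, and let $\Mh=\F\G^\top$ be balanced, so that $\|\F\|_F,\|\G\|_F\le1$. Define
\[
\F^\perp=(\I-\U\U^\top)\F,\qquad\G^\perp=(\I-\V\V^\top)\G,\qquad \zeta^2=\|\F^\perp\|_F^2+\|\G^\perp\|_F^2 .
\]

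\paragraph{1) Bound of $\zeta$:}
Since $\Z$ vanishes on $\Omega$, we have $\Z=-\E\circ\Z$. For every $r\times r$ orthogonal matrix $\bs O$, Lemma~\ref{lem:mix} gives $\|\E\circ(\U\bs O\V^\top)\|\le\alpha$, and hence $\ip{\U\bs O\V^\top}\Z\le\alpha\|\Z\|_*$. Thus $\|\U^\top\Z\V\|_*\le\alpha\|\Z\|_*$. The matrix
\[
\Z-\U\U^\top\Z\V\V^\top=\F^\perp\G^\top+\U\U^\top\F(\G^\perp)^\top
\]
has nuclear norm at most $\sqrt2\,\zeta$. Therefore $\|\U^\top\Z\V\|_*\le\sqrt2\,\alpha\zeta/(1-\alpha)$.

On the other hand, $\tr(\U^\top\M\V)=1$ and
\[
\tr(\U^\top\Mh\V)\le\tfrac12\bigl(\|\U^\top\F\|_F^2+\|\V^\top\G\|_F^2\bigr)\le1-\zeta^2/2 .
\]
So $\|\U^\top\Z\V\|_*\ge\zeta^2/2$. Combining the two bounds gives
\begin{equation}\label{eq:zeta}
\zeta^2\le8\alpha^2/(1-\alpha)^2\le10\alpha^2 .
\end{equation}

\paragraph{2) Choice of $R$ and $C$:}
For a set $T$ of columns, let $\operatorname{bad}(T)$ be the set of rows $i$ for which
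\[
p^{-1}\sum_{j\notin T}A_{i,j}\V_j\V_j^\top\not\succeq\tfrac12\I .
\]
This set grows with $T$. Suppose that $|T|\le\varepsilon/\kappa_2$. Then $\sum_{j\notin T}\V_j\V_j^\top\succeq\frac34\I$, so every bad row has $\|\sum_{j\notin T}E_{i,j}\V_j\V_j^\top\|_F>1/4$. Moreover,
\[
\sum_i\Bigl\|\sum_{j\notin T}E_{i,j}\V_j\V_j^\top\Bigr\|_F^2\le\|\E\|^2\sum_j\|\V_j\|^4\le\|\E\|^2\kappa_2r\le\frac{\alpha^2r}{\kappa_1}.
\]
Hence $|\operatorname{bad}(T)|\le16\alpha^2r/\kappa_1\le\varepsilon/(2\kappa_1)$. For a set $S$ of rows, define the set $\operatorname{bad}(S)$ of columns in the same way, using $\U$.

Let $S_0=\{i:\|\F^\perp_i\|^2>2\zeta^2\kappa_1/\varepsilon\}$ and $T_0=\{j:\|\G^\perp_j\|^2>2\zeta^2\kappa_2/\varepsilon\}$. Their sizes are at most $\varepsilon/(2\kappa_1)$ and $\varepsilon/(2\kappa_2)$. Iterate
\[
S_{l+1}=S_0\cup\operatorname{bad}(T_l),\qquad T_{l+1}=T_0\cup\operatorname{bad}(S_l).
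\]
By induction, the sets increase and satisfy $|S_l|\le\varepsilon/\kappa_1$ and $|T_l|\le\varepsilon/\kappa_2$. Let $R$ and $C$ be the complements of their limits. These sets have the required sizes, and
\begin{equation}\label{eq:core}
p^{-1}\sum_{j\in C}A_{i,j}\V_j\V_j^\top\succeq\tfrac12\I\quad(i\in R),\qquad
p^{-1}\sum_{i\in R}A_{i,j}\U_i\U_i^\top\succeq\tfrac12\I\quad(j\in C).
\end{equation}

\paragraph{3) Splitting of $\Z_{R,C}$:}
Let $\F'$ be the projection of $\F^\perp_R$ onto the orthogonal complement of the range of $\U_R$. Define $\G'$ from $\G^\perp_C$ and $\V_C$ in the same way. Then $\|\F'\|_F,\|\G'\|_F\le\zeta$.

Since $\U_R^\top\U_R\succeq\frac34\I$, each row of the projection matrix onto the range of $\U_R$ has norm at most $\sqrt{4\kappa_1/3}\le\sqrt{\kappa_1/(3\varepsilon)}$. The same holds for $\V_C$, with $\kappa_2$. Since $R$ misses $S_0$, $C$ misses $T_0$, and $\sqrt2+1/\sqrt3<2$, we get
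\begin{equation}\label{eq:rows}
\|\F'_i\|\le2\zeta\sqrt{\kappa_1/\varepsilon},\qquad\|\G'_j\|\le2\zeta\sqrt{\kappa_2/\varepsilon}.
\end{equation}
Expanding $\F\G^\top-\M$ on $R\times C$ gives
\[
\Z_{R,C}=\W+\bs L,\qquad\bs L=\F'\G'^\top,\qquad\W=\bs P\V_C^\top+\U_R\Q^\top
\]
for some $\bs P$ and $\Q$. By moving part of the first term of $\W$ into the second, we may assume $\U_R^\top\bs P=0$. The matrices $\bs P\V_C^\top$, $\U_R\Q^\top$ and $\bs L$ are then pairwise orthogonal. Put $w^2=\|\bs P\|_F^2+\|\Q\|_F^2$, so that $\|\W\|_F\le w$, and put $\Lambda=\zeta^2/\sqrt\varepsilon$.

\paragraph{4) Bound of $\|\Z_{R,C}\|_F$:}
From now on, restrict $\A$ and $\E$ to $R\times C$. For a matrix $\X$ on $R\times C$, write
\[
\|\X\|_\Omega^2=p^{-1}\|\A\circ\X\|_F^2=\|\X\|_F^2+\ip{\E\circ\X}\X .
\]
By \eqref{eq:core}, orthogonality and Lemma~\ref{lem:mix},
\[
\|\W\|_\Omega^2\ge\tfrac12w^2+2\ip{\E\circ(\bs P\V_C^\top)}{\U_R\Q^\top}\ge\tfrac12w^2-2\alpha\|\bs P\|_F\|\Q\|_F\ge0.4\,w^2 .
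\]
On the observed entries, $\W=-\bs L$. Using $\ip\W{\bs L}=0$, Lemma~\ref{lem:mix} and \eqref{eq:rows}, we get
\[
\|\W\|_\Omega^2=-\ip{\E\circ\W}{\bs L}\le2\alpha\Lambda\bigl(\|\bs P\|_F+\|\Q\|_F\bigr)\le2\sqrt2\,\alpha\Lambda w .
\]
These two bounds give $w^2\le50\alpha^2\Lambda^2$ and $\|\bs L\|_\Omega^2=\|\W\|_\Omega^2\le20\alpha^2\Lambda^2$. Lemma~\ref{lem:mix} and \eqref{eq:rows} also give
\[
|\ip{\E\circ\bs L}{\bs L}|\le\|\E\|\Bigl(\sum_i\|\F'_i\|^4\Bigr)^{1/2}\Bigl(\sum_j\|\G'_j\|^4\Bigr)^{1/2}\le4\alpha\Lambda^2 .
\]
Therefore
\[
\|\Z_{R,C}\|_F^2=\|\W\|_F^2+\|\bs L\|_\Omega^2-\ip{\E\circ\bs L}{\bs L}\le(70\alpha^2+4\alpha)\Lambda^2\le11\alpha\Lambda^2 .
\]
By \eqref{eq:zeta}, $\Lambda\le10\alpha^2/\sqrt\varepsilon$. Since $10\sqrt{11}<34$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

After scaling and changing the signs of rows and columns, $\M=\bs u\bs v^\top$ for nonnegative unit vectors $\bs u$ and $\bs v$. Give row $i$ the mass $a_i=u_i^2$ and column $j$ the mass $b_j=v_j^2$. Let $\Omega'=\{(i,j)\in\Omega:u_iv_j>0\}$. If $S\times T$ misses $\Omega'$, then
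\[
a(S)\,b(T)=-\sum_{i\in S,\,j\in T}E_{i,j}a_ib_j\le\|\E\|\sqrt{\kappa_1a(S)\,\kappa_2b(T)} .
\]
Hence every such rectangle satisfies
\begin{equation}\label{eq:rect}
a(S)\,b(T)\le\alpha^2 .
\end{equation}
In particular, $\Omega'$ is not empty. Call a row or column \emph{active} if it meets $\Omega'$.

\paragraph{1) A transport plan:}
Consider the nonnegative arrays $\pi$ supported on $\Omega'$ in which each active column $j$ has sum $b_j$. Let $s_i$ denote the row sums. Choose $\pi$ to minimize the sum of $s_i^2/a_i$ over the active rows and, subject to this, to have maximal support. For active $i$ and $j$, put
\[
z_i=s_i/a_i,\qquad z'_j=\min\{z_i:(i,j)\in\Omega'\}.
\]
Then $z_i\ge z'_j$ on $\Omega'$. Equality holds when $\pi_{i,j}>0$, since otherwise moving a little mass within column $j$ would lower the objective. It follows that all $z'_j$, and hence all $z_i$, are positive. It also follows that these numbers have a common value $z(K)$ on each connected component $K$ of the support of $\pi$. These components partition the active rows and columns.

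\paragraph{2) Exactness on each component:}
For active $i$ and $j$, define the following elements of $L^2(\R)$:
\[
f_i=u_i\,\mathbf 1_{[0,\sqrt{z_i}]},\qquad g_j=v_j\,(z'_j)^{-1/2}\,\mathbf 1_{[0,\sqrt{z'_j}]} .
\]
For inactive indices, put $f_i=0$ and $g_j=0$. The matrix $(\ip{f_i}{g_j})_{i,j}$ equals $\M$ on $\Omega'$, and both vanish on $\Omega\setminus\Omega'$. So it is feasible. Moreover,
\[
\sum_i\|f_i\|^2=\sum_j\|g_j\|^2=\nu,\qquad\text{where }\nu=\sum_{(i,j)\in\Omega'}\pi_{i,j}/\sqrt{z_i}.
\]
Thus every minimizer $\Mh$ has nuclear norm at most $\nu$. If $\Mh=\F\G^\top$ is balanced, then
\[
\sum_{(i,j)\in\Omega'}\pi_{i,j}\Bigl\|\frac{\F_i}{\sqrt{s_i}}-\frac{\G_j}{\sqrt{b_j}}\Bigr\|^2
\le2\nu-2\sum_{(i,j)\in\Omega'}\pi_{i,j}\frac{u_iv_j}{\sqrt{s_ib_j}}=0 .
\]
So the vectors $\F_i/\sqrt{s_i}$ and $\G_j/\sqrt{b_j}$ all coincide within a component $K$. Since $s_i=z(K)a_i$ there, $\Mh$ is a multiple of $\M$ on the submatrix formed by the rows and columns of $K$. This submatrix contains a nonzero observed entry, so the multiple is $1$.

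\paragraph{3) A large component:}
Draw an arc $j\to i$ for each $(i,j)\in\Omega'$, and an arc $i\to j$ whenever $\pi_{i,j}>0$. No directed cycle passes through two components. Otherwise we could raise $\pi$ slightly on its arcs of the first kind and lower $\pi$ on its arcs of the second kind. This would keep all row and column sums and enlarge the support.

The value $z(K)$ does not decrease along arcs. We can therefore list the components as $K_1,\dots,K_N$ so that $z(K_l)$ is nondecreasing and no arc goes backward. Let $K_0$ be the set of inactive rows, and let $K_{N+1}$ be the set of inactive columns.

Let $x_l$ and $y_l$ be the row mass and the column mass of $K_0\cup\dots\cup K_l$, with $x_{-1}=y_{-1}=0$. The polygon through the points $(x_l,y_l)$ runs from $(0,0)$ to $(1,1)$. Its slopes $0,z(K_1),\dots,z(K_N),\infty$ are nondecreasing, so $y_l\le x_l$. No pair in $\Omega'$ joins a row of $K_0\cup\dots\cup K_l$ to a later column. By \eqref{eq:rect},
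\[
x_l(1-x_l)\le x_l(1-y_l)\le\alpha^2 .
\]
Write $\alpha^2=\delta(1-\delta)$ with $0\le\delta<1/2$, and take the first $l$ with $x_l>\delta$. Then $x_l\ge1-\delta$, and hence $y_l\ge1-\delta$. Also $y_{l-1}\le x_{l-1}\le\delta$. So $K_l$ has row mass and column mass at least $1-2\delta>0$, and in particular $1\le l\le N$. Its rows $R$ and columns $C$ satisfy
\[
\|\M_{R,C}\|_F^2\ge(1-2\delta)^2=1-4\alpha^2 .
\]
Together with step 2, this proves the theorem. \qed

\section{Other Lemmas}

\begin{lemma}\label{lem:mix}
We have $\|\E\|\sqrt{\kappa_1\kappa_2}\le\alpha$. For matrices of compatible sizes,
\[
|\ip{\E\circ(\bs P\Q^\top)}{\F\G^\top}|\le\|\E\|\Bigl(\sum_i\|\bs P_i\|^2\|\F_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\|\Q_j\|^2\|\G_j\|^2\Bigr)^{1/2}.
\]
The same bound holds if $\E$ on the left is replaced by a submatrix.
\end{lemma}

\begin{proof}
Split $\A-p\J$ into four blocks, according to the constant vectors and their orthogonal complements. The block between the constant vectors vanishes, and the two mixed blocks have norms $\xi_{1,\cG}$ and $\xi_{2,\cG}$. For unit vectors $\x,\bs y\perp\bs1$, the Laplacian form at $(\x,\bs y)$ gives $2\varphi_\cG\le2\Delta_\cG-2\x^\top\A\bs y$. So the last block has norm at most $\psi_\cG$. Hence $\|\E\|\le p^{-1}(\xi_{1,\cG}+\xi_{2,\cG}+\psi_\cG)$, which is the first assertion.

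The inner product in the second assertion equals $\sum_{i,j}E_{i,j}\ip{\bs P_i\otimes\F_i}{\Q_j\otimes\G_j}$. Apply the spectral norm bound in each tensor coordinate, and then the Cauchy--Schwarz inequality. Passing to a submatrix does not increase the spectral norm.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $k\ge10$ with $k\equiv2\pmod4$. The characters $\chi_J$ with $|J|\le k/2$ span $\R^\cH$. They are eigenvectors of $\bar\A_\cH$, and their eigenvalues satisfy \eqref{eq:cube}.
\end{lemma}

\begin{proof}
Every character of $\cH$ is some $\chi_J$, and $\chi_J=\chi_{[k]\setminus J}$ on $\cH$. Let $\bs z$ be uniform among the sign vectors with $\sum_lz_l=2$. It has $k/2-1$ negative coordinates, an even number, so $\bs z\in\cH$. The neighbors of $\h$ are the vectors $\h\circ\bs z$. Thus $\chi_J$ has eigenvalue $\lambda_{|J|}=\mathbb E\,\chi_J(\bs z)$.

Multiplying $\chi_J(\bs z)$ by $\sum_lz_l=2$ and averaging gives the Krawtchouk recurrence
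\[
2\lambda_j=j\lambda_{j-1}+(k-j)\lambda_{j+1}.
\]
So $\lambda_1=\tau$ and $|\lambda_2|=\frac{k-4}{k(k-1)}<\tau$. For $2\le j\le k/2-1$, induction gives $|\lambda_{j+1}|<\frac{j+2}{k-j}\,\tau\le\tau$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\M$ be block diagonal. Each diagonal block of a minimizer of \eqref{eq:nnm} is a minimizer of the problem restricted to that block.
\end{lemma}

\begin{proof}
The block diagonal part of $\X$ is the average of the matrices obtained by multiplying the $l$-th block row and block column by a common random sign, independently for each $l$. So $\|\X\|_*$ is at least the sum of the nuclear norms of its diagonal blocks. The direct sum of minimizers for the blocks is feasible, and its nuclear norm is the sum of their optimal values. A minimizer must therefore attain the optimal value in every block.
\end{proof}

\end{document}
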